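# Passes versus Memory in Length-Normalized Keyword Spotting: Iterated Hull Decoding and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The segment of an utterance that best matches a keyword HMM in average score can be found by iterating Viterbi decoding, with little memory and many passes, or in one pass that stores many hypotheses. We determine what lies between these extremes. For $N$ frames, $L$ states and integer scores in $[0,W]$, a deterministic decoder reaches relative error $\rho$ in $p$ passes with

$$\min\{N^{1/p},\ \rho^{-2/(p(p+3))}\}\cdot \mathrm{poly}(L,\log NW)$$

bits of memory. The number of correct digits thus grows quadratically with the number of passes. The bound is optimal for every $p$ up to polylogarithmic factors, even among randomized decoders, on a left-to-right HMM with $2p+3$ states and $W=\lceil\rho^{-2}\rceil$. For fixed $L\ge3$, $3\le W\le N^{O(1)}$ and $s$ bits of memory with $\log^9N\le s\le N$, the exact score takes $\Theta(\sqrt{\log N/\log s})$ passes in the worst case.

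## 1 Introduction

We consider *keyword spotting (KWS)* in which a match is scored by the average of its negative log posteriors and both endpoints are free. Silaghi and Bourlard [12] gave two exact decoders for this criterion. *Iterating Viterbi Decoding (IVD)* keeps one hypothesis per state and rereads the utterance until its garbage score converges. Their one-pass decoder keeps every hypothesis that cannot be safely pruned. This raises a question: how much memory is each additional pass worth?

IVD is a form of fractional programming [7, 11], and Radzik's analysis [9] bounds its iterations by $O(\log NW)$. Accelerations of that iteration [6] treat the inner optimizer as a black box. For a single sequence of scores, the maximum-density segment problem has a linear-time solution [5], but that concerns time and not memory. The closest pass–memory results are for linear programming in the plane [2, 4], where $N$ constraints and memory $N^{1/r}$ call for $\Theta(r)$ passes. All this suggests that exact KWS with $s$ bits should need about $\log N/\log s$ passes, and we know of no better published bound.

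We show that the right answer is the square root of this quantity, for a fixed model size, polynomially bounded scores and at least polylogarithmic memory. The decoder rests on two ideas:

1. After each pass, the begin frames that compete with the optimal one are confined to a few intervals, which become shorter by a fixed factor. The decoder never has to identify these intervals. Each pass therefore gains more digits than the one before.

2. Within a pass, two competing hypotheses with distant begin frames determine a slope close to the optimal score. Using such slopes as extra garbage scores for later frames is what forces the confinement.

The convex hull view of average scores is standard. So is the merging of summaries over dyadic blocks [3], and our one-pass bound $\rho^{-1/2}$ is the familiar size of a planar kernel [1]. The lower bounds encode pointer chasing in nested convex curves, in the spirit of [2], and use pass elimination [8] and round elimination [10]. What is new is the increasing gain per pass and an encoding that matches it.

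## 2 KWS with limited memory

Let $M$ be an HMM with $L$ states and let $X$ be an utterance of at most $N$ frames, $N\ge2$. Each frame supplies an integer local score in $[0,W]$ for each state, standing for a quantized negative log posterior. Each entrance, transition and exit of $M$ is either absent or has an integer score in $[0,W]$. No normalization of the scores is assumed.

A *complete path* $Q$ enters $M$ at a frame $b$ and exits at a frame $e$. Its length is $\ell(Q)=e-b+1$, and its cost $C(Q)$ is the sum of its scores. We assume that a complete path exists. The matching score of [12] is

$$S=\min_Q\frac{C(Q)}{\ell(Q)}. \tag{1}$$

Every ratio in (1) lies in $[0,3W]$, and distinct ratios differ by at least $N^{-2}$.

A *$p$-pass decoder* reads the frames $p$ times, in order. Its memory is the number of bits of working storage, $M$ being read-only. Our decoder returns the endpoints and cost of a path. The lower bounds apply to any decoder that estimates $S$.

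## 3 Passes with fixed garbage scores

A Viterbi pass with garbage score $\varepsilon$ minimizes $C(Q)-\varepsilon\ell(Q)$, and the sign of the minimum compares $S$ with $\varepsilon$. Running $k$ such comparisons in parallel shrinks an interval containing $S$ by a factor of about $k$. This gives the exact score in $O(1+\log(NW)/\log k)$ passes.

IVD instead replaces $\varepsilon$ by the ratio of the path just found. It too may gain only a constant factor per pass. Take one state, zero entrance, transition and exit scores, and local scores $1,2,\dots,N$. For $1<\varepsilon\le N$ the best path covers the frames with score below $\varepsilon$, up to a tie, so the next value is at least $\varepsilon/2$. From $\varepsilon=N$ it takes at least $\log_2N$ passes to reach $S=1$.

## 4 Iterated Hull Decoding (IHD)

### 4.1 IHD: General description

Fix a power of two $k$ with $2\le k\le2N$, and put

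$$H=\lceil\log_2(WN^2)\rceil+1,\qquad R=2H+1,\qquad K=kRH(LH+1).$$

Let $\Gamma$ be a set of $O(kH^2)$ numbers such that every $z\in[N^{-2},3W]$ is within $z/(kH)$ of one of them. Floating-point numbers with $\log_2(kH)+O(1)$ significant bits will do.

A *hypothesis* at frame $t$ and state $q$ is a path that entered $M$ at a frame $b\le t$ and is in $q$ at $t$. We represent it by the point $(x,y)$, where $x=-b$ and $y$ is its cost so far. A *chain* is the lower convex hull of some hypotheses with the same $t$ and $q$, stored as its list of vertices.

Start with $\varepsilon_0=\infty$. Pass $i$ runs one subdecoder for each power of two $n\le N$ and each $r\in\{0,\dots,R-1\}$, all in parallel. Subdecoder $(n,r)$ cuts the utterance into consecutive *windows* of $n$ frames, and each window into consecutive *cells* of

$$g=\max\{1,\ n/k^i\}$$

frames. A cell is *allowed* if its index in the window is $r$ modulo $R$. An edge of a chain is a *bridge* if its endpoints have begin frames in different cells.

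The part of the current window already read is stored as a list of *blocks*. Each block has one chain per state at its last frame. It also has the $L\times L$ matrix of least costs from that frame to the current one, updated at every frame. The subdecoder proceeds as follows.

1. **Start.** Each new frame forms a block. If its cell is allowed, each state with an entrance receives the hypothesis that begins there. All other chains are empty.

2. **Merge.** While the last two blocks have equal size, merge them. For each state $q$, extend the vertices of all chains of the earlier block to $q$ at least cost. Add the later block's vertices for $q$, take the lower hull, and apply step 3.

3. **Thin.** Among the bridges of slope at most $\varepsilon_{i-1}$, *mark* the $K$ of largest slope, or all of them if there are fewer. Keep their endpoints. For each *hint* $\lambda$, also keep a vertex minimizing $y-\lambda x$. Delete the other vertices. The hints are:
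   - the grid $\Gamma$ if $i=1$, and the grid $\varepsilon_{i-1}-\Gamma$ otherwise;
   - the slopes of the marked bridges in all blocks of this window stored by this subdecoder just before the merge.

4. **Score.** A finished window is a single block. At its last frame and at each of the next $16n$ frames, complete each of its vertices at least cost to an exit at that frame, and evaluate the ratio. Then discard the block.

At the end of the pass, $\varepsilon_i$ is the best ratio found so far. It is the only information that the next pass uses.

The first pass also runs ordinary Viterbi decoding with garbage score $0$, which finds an optimal path if $S=0$. We assume $S>0$ from now on.

### 4.2 IHD: Convergence proof

All proofs are in the Appendix. Put $\delta_0=S$ and $\delta_i=\varepsilon_i-S$ for $i\ge1$.

Fix an optimal path, with endpoints $b^*,e^*$ and length $\ell^*$. If $\ell^*<16$, a subdecoder with $n=1$ attains $S$ in the first pass. Otherwise choose the power of two $n\ge2$ with $8n\le\ell^*<16n$. We consider only the window of this length that contains $b^*$. Step 4 scores it at $e^*$, and every path from it to $e^*$ has length at least $7n$.

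The *excess* of a complete path is $C(Q)-S\ell(Q)\ge0$. The excess of a hypothesis is that of its best completion exiting at $e^*$, namely

$$y+\beta(t,q)-S(e^*+1+x),$$

where $\beta(t,q)$ is the least cost of such a continuation. The analysis ignores chains with $\beta=\infty$. Along any other chain, this formula defines a nonnegative convex piecewise linear *excess function* $h(x)$. On an edge of slope $\lambda$, the slope of $h$ is $\lambda-S$.

A frame of the window is *$\tau$-good* if some complete path from it to $e^*$ has excess at most $\tau$. The invariant is:

$$(I_i)\qquad\text{the }2\delta_{i-1}n\text{-good frames lie in at most }K\text{ cells of pass }i.$$

It holds for $i=1$, when there are at most $k$ cells. In Lemmas 1–4 we consider pass $i$, write $\delta=\delta_{i-1}$, and assume $(I_i)$ and $\delta>0$. The grid then contains a hint within $\delta/(kH)$ of $S$.

**Lemma 1** *Suppose that a chain has $\min h\le\delta n$ before thinning.*

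*(a) Every bridge with slope within $\delta$ of $S$ is marked.*

*(b) If a vertex $v$ minimizes $h$ and some hint is within $\eta\le\delta$ of $S$, then thinning keeps a vertex in the cell of $v$ with excess at most $\min h+\eta(g-1)$.*

**Lemma 2** $\quad\delta_i\le\delta\,(g-1)/(7kn)$.

The grid thus gains a factor $k$, and the cells gain a further factor $k^i$. It remains to restore the invariant.

A *gap* is the interval of abscissae between two consecutive allowed cells. Its length is at least $2Hg$. A chain is *$\theta$-flat* if its excess function is defined and at most $\theta$ on a whole gap.

**Lemma 3** *Let $\theta\le\delta g$, and suppose that a chain is $\theta$-flat before or after its thinning. From that merge on, up to and including the finished window, some stored chain is $\theta$-flat and has a marked bridge with slope within $\theta/(2Hg)$ of $S$.*

Enough good cells create a flat chain. Its bridge gives a better hint, which lets later good cells create a flatter chain. This cannot continue for long without producing a ratio below $\varepsilon_i$.

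**Lemma 4** *If $\delta_i>0$, then $(I_{i+1})$ holds.*

**Theorem 1** *For every HMM, IHD uses $O(kL^3H^8)$ bits of memory and $Nk\cdot\mathrm{poly}(L,H)$ operations per pass. After $p$ passes,*

$$S\le\varepsilon_p\le\bigl(1+k^{-p(p+3)/2}\bigr)S. \tag{2}$$

*Moreover, $\varepsilon_p=S$ if $k^p\ge N$ or $k^{p(p+3)/2}\ge WN^2$. In particular, relative error $\rho\in(0,1)$ is reached with $O(\mu L^3H^8)$ bits, where*

$$\mu=\min\{N^{1/p},\ \rho^{-2/(p(p+3))}\}. \tag{3}$$

## 5 Lower bounds

### 5.1 General description

Take a complete $k$-ary tree of depth $d\ge1$, where $k\ge2$ is now any integer. The children of $v$ are $vj$ for $0\le j<k$. Each internal node has a label $a_v\in\{0,\dots,k-1\}$, and each leaf has a label in $\{0,1\}$. Following the labels from the root gives the *selected path* $v_0,\dots,v_d$. The *answer* is $a_{v_d}$.

We encode the answer in a minimum ratio. Put

$$\kappa=16k,\qquad\gamma_i=\kappa^{d-i},\qquad\sigma_{d+1}=1,\qquad\sigma_i=\kappa^{i+1}\sigma_{i+1},\qquad D=\sigma_0\gamma_0.$$

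Thus $\sigma_1=\kappa^{d(d+3)/2}$. At the root let $(x,\lambda,f)=(\gamma_0,0,0)$. For $v$ at depth $i-1$ let

$$x_{vj}=x_v+j\gamma_i,\qquad\lambda_{vj}=\lambda_v+2j\sigma_i,\qquad f_{vj}=f_v+j\gamma_i\lambda_v+j^2\gamma_i\sigma_i. \tag{4}$$

These integers do not depend on the labels. Each node also has a *toll*, which depends on no label but its own:

$$t_v=\sigma_i(2a_vx_v+a_v^2\gamma_i)\ \text{ at depth }i-1<d,\qquad t_u=ka_ux_u\ \text{ at a leaf}.$$

For a leaf $u$, let $y_u$ be $f_u$ plus the tolls on the path from the root to $u$, both ends included. Let $y_u^A$ be $f_u$ plus twice the tolls at odd depths on that path. Define $y_u^B$ in the same way with even depths. Finally, put $\lambda^*=\lambda_{v_d}+ka_{v_d}$. Then $\lambda^*/k$ is an integer whose parity is the answer.

**Lemma 5** *We have $\lambda^*\le2k\sigma_1=\sigma_0/8$. Every leaf has $x_u<2\gamma_0$ and $y_u,y_u^A,y_u^B\in[0,D)$. With minima taken over leaves,*

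$$\min_u\frac{y_u}{x_u}=\min_{u,u'}\frac{y_u^A+y_{u'}^B}{x_u+x_{u'}}=\lambda^*.$$

### 5.2 Optimality for every number of passes

The next lemma is a form of the pass elimination of Guha and McGregor [8]. We include a proof to obtain polynomial dependence on $p$.

**Lemma 6** *Let $d=p$ and present the labels in post-order, each node after its subtrees. A randomized $p$-pass algorithm that finds the answer with probability at least $2/3$ on every input uses at least $k/(18p^3)$ bits.*

**Theorem 2** *For each $p\ge1$ there is a left-to-right HMM with $2p+3$ states with the following property. If $0<\rho<1$ and $W\ge\rho^{-2}$, every randomized $p$-pass decoder that estimates $S$ within $\rho S$ with probability at least $2/3$ uses $\Omega(\mu/p^3)$ bits, with $\mu$ as in (3).*

For long utterances, the optimal exponents of $1/\rho$ with $1,2,3,4$ passes are therefore $1/2,\ 1/5,\ 1/9,\ 1/14$.

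### 5.3 Exact decoding with a fixed model

The order $1/p^2$ of the exponent requires neither a growing model nor large scores.

**Theorem 3** *There is a three-state left-to-right HMM such that, with local scores in $\{0,1,2,3\}$, every randomized $p$-pass decoder that computes $S$ exactly with probability at least $2/3$ uses $\Omega(N^{1/(6p^2)}/p^2)$ bits.*

**Corollary 1** *Fix $L\ge3$, and let $3\le W\le N^{O(1)}$ and $\log^9N\le s\le N$. With $s$ bits, computing $S$ exactly for HMMs with at most $L$ states takes $\Theta(\sqrt{\log N/\log s})$ passes in the worst case, with or without randomization.*

## 6 Conclusions

With memory of order $k$, up to factors polynomial in the model size and the logarithms, the $i$-th pass divides the error by $k^{i+1}$. Theorem 2 shows that the resulting exponent cannot be improved over all HMMs. For a fixed model and polynomially bounded scores, polylogarithmic memory gives the exact score in $O(\sqrt{\log N/\log\log N})$ passes, where IVD can need $\log_2N$.

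These are worst-case results. The logarithmic factors in IHD are large, and we claim no practical speed-up over IVD. For exact decoding with both $L$ and $W$ fixed, we have placed the exponent of $N$ between $1/(6p^2)$ and $4/(p(p+3))$. Its precise value remains open.

## References

[1] Agarwal, P.K., Har-Peled, S., and Varadarajan, K.R., "Approximating extent measures of points," *Journal of the ACM*, vol. 51, 2004.

[2] Assadi, S., Karpov, N., and Zhang, Q., "Distributed and streaming linear programming in low dimensions," *Proc. of PODS*, 2019. arXiv:1903.05617.

[3] Bentley, J.L. and Saxe, J.B., "Decomposable searching problems I: Static-to-dynamic transformation," *Journal of Algorithms*, vol. 1, 1980.

[4] Chan, T.M. and Chen, E.Y., "Multi-pass geometric algorithms," *Discrete and Computational Geometry*, vol. 37, 2007.

[5] Chung, K.-M. and Lu, H.-I, "An optimal algorithm for the maximum-density segment problem," arXiv:cs/0311020, 2003.

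[6] Dadush, D., Koh, Z.K., Natura, B., and Végh, L.A., "An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems," arXiv:2004.08634, 2020.

[7] Dinkelbach, W., "On nonlinear fractional programming," *Management Science*, vol. 13, 1967.

[8] Guha, S. and McGregor, A., "Tight lower bounds for multi-pass stream computation via pass elimination," *Proc. of ICALP*, 2008.

[9] Radzik, T., "Newton's method for fractional combinatorial optimization," *Proc. of FOCS*, 1992.

[10] Sen, P. and Venkatesh, S., "Lower bounds for predecessor searching in the cell probe model," *Journal of Computer and System Sciences*, vol. 74, 2008. arXiv:cs/0309033.

[11] Silaghi, M.C., "Iterative segmentation in keyword spotting: relation to fractional programming," Technical Report CS-2005-13, Florida Institute of Technology, 2005.

[12] Silaghi, M.-C. and Bourlard, H., "Iterative posterior-based keyword spotting without filler models: Iterative Viterbi decoding and one-pass approach," IDIAP-RR 99-27, 2000.

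## Appendix

When two blocks merge, each of their chains has a *successor*: a chain of the new block whose excess function, before thinning, is defined and no larger on the whole domain of the old one. For a chain of the later block, take the same state. For a chain of the earlier block, take the state visited at the current frame by a best continuation to $e^*$.

A sequence of successors undergoes at most $\log_2n<H$ thinnings. At most $H$ blocks of the window, and hence at most $LH$ chains, are stored at any time.

**Lemma 1** *(marked bridges and the loss in one thinning).*

*Proof.* (a) In pass 1 there are at most $k$ cells and $\varepsilon_0=\infty$, so every bridge is marked.

Let $i\ge2$, and consider a bridge with slope in $[S-\delta,S+\delta]$. The corresponding piece of $h$ lies on a supporting line whose slope has absolute value at most $\delta$. The domain of $h$ is shorter than $n$, so both endpoints have excess at most $\min h+\delta n\le2\delta n$. Their begin frames are therefore $2\delta n$-good.

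Distinct bridges have their left endpoints in distinct cells. By $(I_i)$ there are at most $K$ bridges of the kind considered. Since $S+\delta=\varepsilon_{i-1}$, they have the largest slopes not exceeding $\varepsilon_{i-1}$, so all are marked.

(b) Let $w$ be the vertex kept for the hint $\lambda$. By convexity, every edge between $v$ and $w$ has slope between $S$ and $\lambda$. Walk from $v$ towards $w$ and stop at the first kept vertex, possibly $v$ itself. By (a), any bridge on the way is marked, so the walk stops before crossing it. The walk thus stays in one cell and covers a distance at most $g-1$, along which $h$ increases by at most $\eta(g-1)$. □

**Lemma 2** *(accuracy of one pass).*

*Proof.* Take the subdecoder that allows the cell of $b^*$. Follow the successors of the chain holding the first hypothesis of the optimal path. Initially $\min h=0$.

Apply Lemma 1(b) with $\eta=\delta/(kH)$. By induction, after $m\le H$ thinnings we have $\min h\le m\delta(g-1)/(kH)$. This is at most $\delta n$, so the lemma continues to apply. Step 4 therefore evaluates a path of excess at most $\delta(g-1)/k$ and length at least $7n$. □

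**Lemma 3** *(flatness persists).*

*Proof.* Thinning can only raise $h$ and shrink its domain. We may thus assume that the chain is flat before thinning.

No vertex lies in the interior of a gap, so a single bridge covers the gap. There $0\le h\le\theta$ over a length of at least $2Hg$. The slope of the bridge is therefore within $\theta/(2Hg)\le\delta$ of $S$. Also $\min h\le\theta\le\delta n$.

By Lemma 1(a) the bridge is marked, so the thinned chain is still $\theta$-flat. It stays stored until its block is merged. Its successor is then $\theta$-flat before thinning, and the argument repeats. □

**Lemma 4** *(few cells remain good).*

*Proof.* Put $\tau=2\delta_in$. Lemma 2 gives $\tau\le\delta g/k$. Define

$$\eta_0=\frac{\delta}{kH},\qquad\theta_j=\tau+Hg\,\eta_j,\qquad\eta_{j+1}=\frac{\theta_j}{2Hg}.$$

Then $2\tau\le\theta_0\le\delta g$ and $\theta_{j+1}=\tau+\theta_j/2$. Hence the $\theta_j$ are nonincreasing and all $\eta_j\le\delta$. Using $\delta\le3W$, $g\le n/2$ and $\delta_i\ge N^{-2}$, we obtain

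$$\theta_{H-1}\le2\tau+\frac{\delta g}{WN^2}\le2\tau+\frac{3n}{2N^2}\le3\tau. \tag{5}$$

Call a cell good if it contains a $\tau$-good frame. Suppose that some subdecoder $(n,r)$ allows at least $H(LH+1)$ good cells. Divide that many of them, in time order, into groups $0,\dots,H-1$ of $LH+1$ cells each.

*Claim: a $\theta_j$-flat chain has appeared by the time group $j$ has been processed.*

We use induction on $j$. From the start of group $j$, every thinning has a hint within $\eta_j$ of $S$. For $j=0$ this is the grid hint. For $j>0$ it follows from the induction hypothesis and Lemma 3. Assume that no chain is $\theta_j$-flat, before or after thinning, up to the end of group $j$.

Let $B$ be a cell of the group. One of its frames starts a one-point chain of excess at most $\tau$. We show that, after $m$ thinnings, the successor of this chain has a vertex in $B$ of excess at most $\tau+mg\eta_j\le\theta_j$.

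Suppose this holds for $m$. Before the next thinning, the successor has $h\le\tau+mg\eta_j$ at a point of $B$. If a minimizing vertex lay in another cell, convexity would give $h\le\theta_j$ on a gap between the two, contrary to our assumption. So the minimizing vertex lies in $B$, and Lemma 1(b) gives the statement for $m+1$.

At the end of the group, each of its $LH+1$ cells therefore has a vertex of excess at most $\theta_j$ in one of at most $LH$ stored chains. Two of these vertices share a chain, which is $\theta_j$-flat by convexity. This contradiction proves the claim.

By the claim, Lemma 3 and (5), the finished window has a vertex of excess at most $3\tau$. Step 4 then finds a ratio at most

$$S+\frac{3\tau}{7n}=S+\frac67\,\delta_i<\varepsilon_i,$$

which is impossible. Each of the $R$ subdecoders thus allows fewer than $H(LH+1)$ good cells. Each cell splits into at most $k$ cells in the next pass, which gives $(I_{i+1})$. □

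**Theorem 1** *(convergence and cost of IHD).*

*Proof.* By Lemma 4 the invariant holds until $S$ is attained. Since $g-1\le n/k^i$, Lemma 2 gives $\delta_i\le\delta_{i-1}k^{-(i+1)}/7$. Multiplying these inequalities,

$$\delta_p\le7^{-p}k^{-p(p+3)/2}S,$$

which proves (2). If $k^p\ge N$, then $g=1$ in pass $p$, so $\delta_p=0$. If $k^{p(p+3)/2}\ge WN^2$, then $\delta_p\le3/(7N^2)$, which again forces $\delta_p=0$.

A thinning uses at most $|\Gamma|+LHK$ hints and marks at most $K$ bridges. A stored chain therefore has $O(kL^2H^4)$ vertices, of $O(H)$ bits each. Each subdecoder stores $O(LH)$ chains, including those of $O(1)$ finished windows, and there are $O(H^2)$ subdecoders. This totals $O(kL^3H^8)$ bits, which also covers the matrices and the workspace for a merge.

For each frame, a subdecoder updates its matrices, scores $O(1)$ windows and performs at most one merge on average. This gives the operation count. For the last assertion, take for $k$ the least power of two that is at least $\max\{2,\mu\}$. □

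**Lemma 5** *(the tree as a minimum ratio).*

*Proof.* Let $u$ be a leaf at or below a node $v$ of depth $i$. Summing (4), and using that $\lambda$ is nondecreasing down the tree, we get

$$0\le x_u-x_v\le\gamma_i/4,\qquad\lambda_v(x_u-x_v)\le f_u-f_v\le\lambda_u(x_u-x_v). \tag{6}$$

Downward induction on $i$, using $k\sigma_{m+1}\le\sigma_m$, gives

$$\lambda_u+k-\lambda_v\le2k\sigma_{i+1}. \tag{7}$$

With $v$ the root, these give $x_u<2\gamma_0$, $\lambda^*\le2k\sigma_1$ and $f_u\le2k\sigma_1\gamma_0$. A toll at depth $i-1\le d$ is at most $5k\sigma_i\gamma_0$, so the tolls on a path sum to at most $6k\sigma_1\gamma_0$. Hence $y_u$, $y_u^A$ and $y_u^B$ are at most $14k\sigma_1\gamma_0<D$.

Let $P_i=t_{v_0}+\dots+t_{v_{i-1}}$. We prove by induction that $f_{v_i}+P_i=\lambda_{v_i}x_{v_i}$. Both sides vanish for $i=0$. Assume the identity at $v=v_{i-1}$ and write $a=a_v$. For every child $vj$,

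$$\begin{aligned}
f_{vj}+P_i-\lambda_{v_i}x_{vj}
&=\lambda_vx_v+j\gamma_i\lambda_v+j^2\gamma_i\sigma_i+\sigma_i(2ax_v+a^2\gamma_i)-(\lambda_v+2a\sigma_i)(x_v+j\gamma_i)\\
&=\gamma_i\sigma_i(j-a)^2.
\end{aligned} \tag{8}$$

Taking $j=a$ completes the induction. In particular, the pair $u=u'=v_d$ has ratio $\lambda^*$.

For a leaf $u$ at or below $vj$, combining (6) and (8) with $\lambda_{vj}-\lambda_{v_i}=2(j-a)\sigma_i$ gives

$$f_u+P_i-\lambda_{v_i}x_u\ge\gamma_i\sigma_i\bigl((j-a)^2-|j-a|/2\bigr).$$

The right side is zero if $j=a$, and at least $\gamma_i\sigma_i/2$ otherwise.

Now let $(u,u')\ne(v_d,v_d)$, and let $i$ be the first depth at which either leaf departs from the selected path. Tolls are nonnegative, so $y_u^A+y_{u'}^B\ge f_u+f_{u'}+2P_i$. By (7) and the relation $\kappa\sigma_{i+1}\gamma_0=\sigma_i\gamma_i$,

$$y_u^A+y_{u'}^B-\lambda^*(x_u+x_{u'})>\frac{\gamma_i\sigma_i}{2}-2k\sigma_{i+1}\cdot4\gamma_0=0.$$

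This proves the statement about pairs. The statement about single leaves is the case $u=u'$, since $y_u^A+y_u^B=2y_u$. □

**Lemma 6** *(post-order pointer chasing).*

*Proof.* Choose the labels independently and uniformly. Fix the random choices of an $s$-bit algorithm so that it succeeds with probability at least $2/3$ under this distribution. Add a dummy pass $p+1$ that leaves the memory unchanged.

Let $\Lambda_v$ be the contiguous sequence of labels in the subtree of $v$. Let $Z_i$ consist of $v_i$ and the memory states on entering $\Lambda_{v_i}$ in passes $1,\dots,i+1$. Call the law of a pair *ideal* if its second component is uniform and independent of its first. Put $\alpha=\sqrt{ps/(2k)}$.

We claim that the law of $(Z_i,\Lambda_{v_i})$ is within $i\alpha$ of an ideal law in total variation. This is clear for $i=0$.

For the step from $i-1$ to $i$, write $v=v_{i-1}$ and $\Lambda_v=(U_1,\dots,U_k,J)$. Here the $U_j$ are the subtrees in reading order, and $J$ indexes the selected one. Let $G$ be the $i$ memory states just before $J$ is read in passes $1,\dots,i$. It is a function of $Z_{i-1},U_1,\dots,U_k$. Set

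$$V=(Z_{i-1},\,G,\,J,\,U_1,\dots,U_{J-1}).$$

If $(Z_{i-1},\Lambda_v)$ had an ideal law, the chain rule for mutual information would give

$$I(U_J;V)=\frac1k\sum_{j=1}^kI(U_j;G\mid Z_{i-1},U_1,\dots,U_{j-1})\le\frac{is}{k}.$$

By Pinsker's inequality, $(V,U_J)$ would then be within $\alpha$ of an ideal law. Under the true law it is therefore within $i\alpha$ of one.

The value of $V$ determines $v$ and the memory states on entering and leaving $\Lambda_v$ in passes $1,\dots,i$. An input produces this value exactly when two conditions hold:

- The labels inside $\Lambda_v$ take the entry states to $G$, and have the prescribed $J,U_1,\dots,U_{J-1}$.
- The labels outside $\Lambda_v$ select $v$, produce the first entry state, and take the exit state of each pass $m<i$ to the entry state of pass $m+1$.

Thus, given $V$, the inside and outside labels are independent. The entry state of pass $i+1$ is a function of $V$ and the outside labels, and hence so is $Z_i$. It follows that the law of $(Z_i,U_J)$ is obtained from that of $(V,U_J)$ by a random map acting on $V$ alone. Such a map preserves ideal laws and does not increase total variation. As $U_J=\Lambda_{v_i}$, the claim follows.

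The output is a function of $Z_p$, and the answer is $\Lambda_{v_p}$. Hence $2/3\le1/2+p\alpha$, that is, $s\ge k/(18p^3)$. □

**Theorem 2** *(optimality for every $p$).*

*Proof.* Take $d=p$ and $k=\lfloor\mu/48\rfloor$. We may assume $k\ge2$. Since $\kappa\le\mu/3$,

$$2\gamma_0\le N,\qquad\rho\sigma_1\le1/9,\qquad D=\kappa^{p+1}\sigma_1\le\sigma_1^2\le W.$$

The HMM is the sequence of states

$$z_p\to w_p\to z_{p-1}\to w_{p-1}\to\dots\to z_0\to w_0\to z_{-1},$$

with a self-loop at each $w_i$. The only entrance is at $z_p$ and the only exit is at $z_{-1}$. All these moves have score zero.

The utterance has $2\gamma_0$ frames, numbered backwards so that the last has position 1. A node $v$ of depth $i$ owns the frame at position $x_v-2(p-i)$. By (6), its subtree occupies positions in $[x_v-2(p-i),\ x_v+\gamma_i/4]$. These intervals are disjoint for siblings, because $2(p-i)<3\gamma_i/4$. Each node comes at least two frames after each of its children, and the root has position at least 3. The nodes therefore appear in post-order.

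The local scores are as follows, where "forbidden" means score $D$.

- For $0\le i\le p$, state $z_i$ scores $t_v$ at the frame of a node $v$ of depth $i$, with $f_v$ added if $v$ is a leaf. It is forbidden elsewhere.
- State $w_i$ is forbidden at frames of nodes of depth $i-1$, and scores zero elsewhere.
- State $z_{-1}$ scores zero at the last frame, and is forbidden elsewhere.

A complete path with no forbidden score begins at the frame of a leaf $u$. From a node of depth $i\ge1$ it must wait in $w_i$ until the next node of depth $i-1$, which is the parent. It thus pays exactly the tolls from $u$ to the root, and has length $x_u$ and cost $y_u$. Conversely, every leaf gives such a path.

Any other complete path has ratio at least $D/(2\gamma_0)=\sigma_0/2>\lambda^*$. By Lemma 5, $S=\lambda^*$.

The permitted error is $\rho S\le2k\rho\sigma_1<k/2$. Rounding the estimate to a multiple of $k$ therefore recovers $\lambda^*$, and with it the answer. Each frame depends only on the label of its owner, if it has one, so Lemma 6 applies. □

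**Theorem 3** *(three states and bounded scores).*

*Proof.* Take $d=2p-1$ and $k=\lfloor N^{1/(6p^2)}/16\rfloor$, again assuming $k\ge2$. The HMM is $q_1\to q_2\to q_3$, with a self-loop at $q_2$, entrance at $q_1$ and exit at $q_3$, all of score zero.

The utterance has two halves of $2\gamma_0D$ frames each, so its length is $4\kappa^{2p^2+5p-2}\le\kappa^{6p^2}\le N$. In each half, number the frames $1,2,\dots$ outwards from the middle. The *base score* of a frame is 1 if its number is 1 modulo $D$, and 0 otherwise.

State $q_2$ always has the base score. State $q_1$ has the base score at the frames $Dx_u-y_u^A$ of the first half, where $u$ ranges over the leaves. State $q_3$ has it at the frames $Dx_u-y_u^B$ of the second half. At all other frames, $q_1$ and $q_3$ have the base score plus a surcharge of 2.

For $0\le y<D$, exactly $x$ of the numbers $1,\dots,Dx-y$ are 1 modulo $D$. The complete paths without surcharge therefore correspond to pairs of leaves, and have ratios

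$$\frac{x_u+x_{u'}}{D(x_u+x_{u'})-y_u^A-y_{u'}^B}.$$

By Lemma 5, the least of these is $1/(D-\lambda^*)$.

Any $D$ consecutive frames include a base score of 1. A path of length $\ell\le4\gamma_0D$ with a surcharge thus costs at least $\lfloor\ell/D\rfloor+2>\ell/D+1$. On the other hand, $\lambda^*\le\sigma_0/8$ gives

$$\frac{\ell}{D-\lambda^*}-\frac{\ell}{D}\le\frac{4\gamma_0\lambda^*}{D-\lambda^*}\le1.$$

Such a path is not optimal. Hence $S=1/(D-\lambda^*)$, which determines the answer.

Give Alice the labels at odd depths and Bob those at even depths. Alice can generate the first half of the utterance and Bob the second. An $s$-bit decoder yields a protocol with $d$ messages of $s$ bits, in which Alice starts and Bob announces the answer.

We use the round elimination lemma of Sen and Venkatesh [10, Result 2]. For a function $F$, consider the game in which one player has $\xi_1,\dots,\xi_k$, the other has $j$, $\zeta$ and $\xi_1,\dots,\xi_{j-1}$, and they must compute $F(\xi_j,\zeta)$. Suppose it has a public-coin protocol in which the first player starts with $s$ bits. Then $F$ has a public-coin protocol without that first message, with the same remaining message lengths, and with worst-case error larger by at most $\sqrt{s\ln2/(2k)}$.

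Our problem of depth $d$ contains this game for the problem of depth $d-1$. The starting player puts $\xi_1,\dots,\xi_k$ in the $k$ subtrees. The other player, who holds the root, selects subtree $j$ and puts $\zeta$ in every subtree. The roles alternate at the next depth.

After $d$ eliminations no message remains, and Bob must announce a bit held by Alice. His worst-case error is at least $1/2$. Hence $1/3+d\sqrt{s\ln2/(2k)}\ge1/2$, and $s=\Omega(k/p^2)$. □

**Corollary 1** *(passes for the exact score).*

*Proof.* Here $H=O(\log N)$. For large $N$, IHD fits in $s$ bits with $k=\Omega(s/\log^8N)=\Omega(s^{1/9})$. By Theorem 1 it is exact once $k^{p(p+3)/2}\ge WN^2$, which holds for some $p=O(\sqrt{\log N/\log s})$.

For the lower bound we may assume $p^2\le\log N\le s$. Theorem 3 then gives $N^{1/(6p^2)}=O(s^2)$, so $p=\Omega(\sqrt{\log N/\log s})$. □
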